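# A stochastic secant method for non-strongly convex problems with convex samples: additive complexity in noise and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods evaluate the gradient of one sample at two points in order to cope with ill-conditioning. We show that these two evaluations reduce the effect of conditioning to an additive logarithmic term, without strong convexity. We assume that every sample function is convex, that sampled gradients have variance at most $\nu^2$, and that the feasible set lies in a ball of radius $R$ in $\mathbb R^n$. Given $\nu$, $R$ and a bound $\Delta$ on the variation of the objective, our method reaches expected error $\epsilon\le\Delta/2$ with $O(\nu^2R^2/\epsilon^2+n\log(\Delta/\epsilon))$ gradient evaluations in expectation. The hidden constant is absolute. Earlier bounds with logarithmic dependence on conditioning either multiply the noise term by $n$ or require nearly isotropic noise. For unconstrained $L$-smooth objectives with a minimizer in the ball and $\epsilon\le LR^2/4$, our bound is optimal up to a constant factor whenever $LR^2/\epsilon\ge n^4$ or $\nu^2R^2/\epsilon^2\ge n\log n$. The results concern gradient evaluations only: the method replaces the BFGS matrix by the covariance of a log-concave density.

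## I. Introduction

The subject of this paper is the problem

$$\min_{x\in X} f(x):=\mathsf E[F(x,\xi)],\tag{1}$$

where $X\subset\mathbb R^n$ is convex and lies in a ball of radius $R$. Each $F(\cdot,\xi)$ is convex, and the sampled gradient $\nabla F(x,\xi)$ has variance at most $\nu^2$. Logistic regression and support vector machines are standard examples. Their objectives need not be strongly convex and can be badly conditioned.

For an accuracy $\epsilon$ and an objective with $L$-Lipschitz gradient, put

$$N:=\nu^2R^2/\epsilon^2,\qquad K:=R\sqrt{L/\epsilon}.$$

The number $N$ measures the noise and $K$ measures the conditioning. Stochastic approximation (SA) with averaging converges at the rate $k^{-1/2}$ [1]. Lan's accelerated version needs $O(N+K)$ gradient evaluations [2].

Stochastic quasi-Newton (SQN) methods [3], [4] aim to reduce the effect of conditioning. They learn a metric from secant vectors

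$$y=\nabla F(x,\xi)-\nabla F(z,\xi),\tag{2}$$

in which the same sample is used at both points. Yousefian, Nedić and Shanbhag [5] removed strong convexity from the analysis of these methods by letting a regularization parameter decay to zero, and obtained the rate $k^{-1/5}$. They later improved the exponent to any number below $1/3$ [6].

Cutting-plane methods depend on the conditioning only logarithmically, but they need accurate gradients. With a mini-batch for every cut they use $\tilde O(nN+n)$ evaluations; see [7], [8, Corollary 4] and [9, Appendix G]. Marsden, O'Carroll, Sidford and Zhang [8] obtained $\tilde O(N+n)$ when the noise is of order $\nu/\sqrt n$ in every direction. Their Open Problem 1 asks whether a variance bound alone is enough.

**Motivation:** The rates in [5], [6] are slower than that of SA, so they leave the usefulness of secant information undecided. The other bounds above force a choice between paying $K$ and multiplying $N$ by $n$. We ask whether the information used in [5], namely convex samples evaluated at two points, allows a method to avoid both costs.

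**Contributions:** We show that it does. Under the assumptions of [5], and given upper bounds on $\nu$, $L$ and the norm $R$ of a minimizer, we reach expected error $\epsilon\le LR^2/4$ with

$$O(N+n\log K)\tag{3}$$

gradient evaluations in expectation. No logarithm or dimension factor multiplies $N$. For example, when $N=n$ and $K=n^2$, the accelerated and mini-batch bounds are both at least of order $n^2$, while (3) is $O(n\log n)$.

The main result, Theorem 2, does not need smoothness. Theorem 4 shows that (3) is optimal up to a constant factor if $K\ge n^2$ or $N\ge n\log n$. Thus the additive bound sought in [8] holds for convex samples that can be evaluated twice. The oracle of [8] provides neither property, and we make no claim about that oracle.

The key observation is that a secant vector gives an almost valid cut whose error has a *one-sided* bound by a Bregman divergence. The mean of this bound, averaged over past iterates, is controlled by the current optimality certificate. A single sample therefore suffices for each cut.

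Several tools come from earlier work:

- The decaying regularization follows [5]. Differences of gradients of one sample also underlie variance reduction [10].
- The linear model and its certificate come from dual averaging [11] and accuracy certificates [12].
- The density is that of continuous exponential weights [13], and the volume argument is that of the center-of-gravity method [14], [15].
- Subgradient and cutting-plane steps were combined in the deterministic setting in [16].

The new ingredients are the randomly selected secant cuts and the potential that couples them to stochastic gradient steps.

Section II describes the method and Section III analyzes it. Section IV gives lower bounds, and Section V concludes.

**Notation:** The norm $\|\cdot\|$ is Euclidean, $\|d\|_H=\sqrt{d^THd}$, and $t_+=\max\{t,0\}$. Logarithms are natural. The letters $c,C,C_1$ denote positive absolute constants. The notation $\tilde O$ hides logarithmic factors.

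## II. Outline of the algorithm

**Assumption 1.**

(a) The set $X$ is compact and convex with nonempty interior, $0\in X$, and $\|v\|\le R$ on $X$.

(b) For every $\xi$, the function $F(\cdot,\xi)$ is convex on $X$ and has a subgradient $\nabla F(x,\xi)$ at each $x\in X$. Both $F$ and $\nabla F$ are jointly measurable and integrable in $\xi$.

(c) Write $\nabla f(x):=\mathsf E[\nabla F(x,\xi)]$ and $f^*:=\min_Xf$. A number $\Delta>0$ satisfies $f(v)-f^*\le\Delta$ and $-\nabla f(0)^Tv\le\Delta$ for all $v\in X$.

By (b), $\nabla f(x)$ is a subgradient of $f$ at $x$. Hence $f$ is lower semicontinuous and has a minimizer $x^*\in X$. If $X=-X$, the second inequality in (c) follows from the first, because $-\nabla f(0)^Tv\le f(-v)-f(0)$.

**Assumption 2.**

(a) The method can draw independent copies of $\xi$ and evaluate $\nabla F(\cdot,\xi)$ at up to two points for each copy.

(b) $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\nu^2$ for all $x\in X$.

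In the setting of [5], $f$ is $L$-smooth on $\mathbb R^n$ and has a global minimizer. If that minimizer has norm at most $R$, we take $X$ to be the ball of radius $R$ and $\Delta=2LR^2$. If $f$ is only $L_0$-Lipschitz, we take $\Delta=2L_0R$.

Fix the following constants, which we have not optimized:

$$\alpha=\frac1{400},\qquad \beta=\frac8\alpha,\qquad \gamma=\frac1{100\beta^2}.$$

For $W>0$, define

$$m(W):=n+(100\beta\nu RW)^{2/3}.\tag{4}$$

**Definition 1.** A *state* consists of a convex penalty $P\ge0$ and a finite list of *anchors* $(z_i,g_i,w_i)$, $i\ge1$. Here $z_i\in X$, $g_i$ is an estimate of $\nabla f(z_i)$, and $w_i>0$. Put $W=\sum_iw_i$, $m=m(W)$, and

$$\ell(v)=\sum_iw_ig_i^T(v-z_i),\qquad \Phi(v)=\ell(v)+P(v)+\frac{m}{2R^2}\|v\|^2 .$$

Let $\pi$ be the probability density on $X$ proportional to $e^{-\Phi}$, with mean $\bar x$ and covariance $\Sigma\succ0$. To *discount* the state means to multiply $P$ and every $w_i$ by $\theta=e^{-\alpha/m}$.

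**Algorithm RSL (regularized secant localization).** Set $W_0=n/\Delta$ and $P=0$. Start with the single anchor $(0,g_1,W_0)$, where $g_1$ averages $\lceil m(W_0)\rceil$ independent sampled gradients at $0$. Iteration $k=0,1,\dots$ proceeds as follows.

1. *Correction step.* If $\min_X\Phi<-5m$, discount the state and end the iteration.

2. Otherwise choose $x\in X$ and a symmetric matrix $H$, as measurable functions of the past, with
$$\|x-\bar x\|_{\Sigma^{-1}}\le\frac1{20\beta},\qquad \Sigma\preceq H\preceq2\Sigma.\tag{5}$$
The exact moments are one valid choice. Draw a sample $\hat\xi$ and set $\hat g=\nabla F(x,\hat\xi)$.

3. *Gradient step.* If $W\|\hat g\|_H\le\beta m$, draw a fresh $\xi$ and add the anchor $(x,\nabla F(x,\xi),\gamma W/m)$.

4. *Cut step.* If instead $W\|\hat g\|_H>\beta m$, put
$$a_0=\|\nabla\ell\|_H,\qquad a_i=w_i\|\hat g-g_i\|_H\ \ (i\ge1),\qquad A=\sum_{i\ge0}a_i,$$
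and draw an index $I$ with $\mathsf P(I=i)=a_i/A$.
   - If $I=0$, set $d=\nabla\ell/a_0$ when $\ell(x)\ge0$, and $d=-\nabla\ell/a_0$ otherwise.
   - If $I=i\ge1$, draw a fresh $\xi$, form $y_i=\nabla F(x,\xi)-\nabla F(z_i,\xi)$, and set $d=w_iy_i/a_i$.

   Add $p(v)=(d^T(v-x))_+$ to $P$, and then discount the state.

Since $\nabla\ell+\sum_iw_i(\hat g-g_i)=W\hat g$, every cut step has

$$A\ge W\|\hat g\|_H>\beta m.\tag{6}$$

An iteration uses at most three gradient evaluations. We write $W_k,m_k,\Phi_k$, and so on, for the state after $k$ iterations. For a level $\bar W\ge W_0$, the stopping time and the output are

$$\tau(\bar W)=\min\{k:\ W_k\ge\bar W,\ \min_X\Phi_k\ge-5m_k\},\qquad \hat x(\bar W)=\frac1W\sum_iw_iz_i\ \text{ at time }\tau(\bar W).\tag{7}$$

The iterations themselves do not depend on $\bar W$.

The matrix $H$ plays the role of an inverse Hessian approximation: tilting $\pi$ by $e^{-\eta g^Tv}$ moves its mean by $-\eta\Sigma g$ to first order. The normalized model $\Phi/W$ has regularization parameter $m/(WR^2)$, which tends to zero as $W$ grows.

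The cuts rest on the following form of the three-point identity [17]. Define

$$D(u,z):=f(u)-f(z)-\nabla f(z)^T(u-z)\ge0 .$$

**Lemma 1 [Secant inequality].** *Under Assumption 1, fix $x,z,u\in X$ and let $y$ be given by (2). Then $\mathsf E[(y^T(u-x))_+]\le D(u,z)$.*

*Proof.* Convexity of $F(\cdot,\xi)$ gives

$$\nabla F(x,\xi)^T(u-x)\le F(u,\xi)-F(x,\xi),\qquad \nabla F(z,\xi)^T(x-z)\le F(x,\xi)-F(z,\xi).$$

Add these and subtract $\nabla F(z,\xi)^T(u-z)$ from both sides. This yields

$$y^T(u-x)\le F(u,\xi)-F(z,\xi)-\nabla F(z,\xi)^T(u-z).$$

The right side is nonnegative and has mean $D(u,z)$. ∎

## III. Convergence analysis

Assumptions 1 and 2 hold throughout this section. We use the following known facts.

**Property 1 [Log-concave distributions].**

(a) A density on a convex set proportional to $e^{-\Phi}$, with $\Phi$ $\lambda$-strongly convex, has covariance at most $\lambda^{-1}\mathbf I$ [18].

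(b) A linear functional of a log-concave random vector is log-concave. A real log-concave variable $S$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\mathsf P(S\ge0)\ge1/e$ and $\mathsf P(|S|>t)\le e^{1-t}$ for $t\ge0$ [19, Section 5].

For a function $\Phi$ on $X$, write $Z(\Phi)=\mathrm{vol}(X)^{-1}\int_Xe^{-\Phi}$.

**Lemma 2.** *Consider any state, let $U\sim\pi$, and let $x,H$ satisfy (5). For all $d\in\mathbb R^n$ and $\theta\in(0,1]$:*

*(a) $\|d\|_H\le\sqrt{2/m}\,R\|d\|$ and $\log\mathsf E\,e^{d^T(U-\bar x)}\le R^2\|d\|^2/(2m)$.*

*(b) If $\|d\|_H\le1/2$, then $\log\mathsf E\,e^{d^T(U-\bar x)}\le6\|d\|_H^2$.*

*(c) $\log\mathsf E\,e^{-(d^T(U-x))_+}\le-\frac1{25}\min\{1,\|d\|_H\}$.*

*(d) $\log Z(\theta\Phi)\le\log Z(\Phi)+n\log(1/\theta)+(1-\theta)\min_X\Phi$.*

*Proof.* (a) Property 1(a) gives $\Sigma\preceq(R^2/m)\mathbf I$, which proves the first claim. The function $t\mapsto\log\mathsf E\,e^{td^T(U-\bar x)}$ and its derivative vanish at $0$. Its second derivative is the variance of $d^TU$ under a linear tilt of $\pi$. By Property 1(a), this variance is at most $R^2\|d\|^2/m$.

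For (b) and (c), assume $d\ne0$ and write $d^T(U-\bar x)=sS$, where $s=\|d\|_\Sigma$ and $S$ is as in Property 1(b). By (5), $\|d\|_H/\sqrt2\le s\le\|d\|_H$.

(b) The tail bound gives $\mathsf E|S|^j\le e\,j!$. Hence $\mathsf E\,e^{sS}\le1+e\sum_{j\ge2}s^j\le1+6s^2$ for $s\le1/2$.

(c) By (5), $d^T(U-x)=s(S+b)$ with $|b|\le1/(20\beta)$. For $t\ge0$ we have $\mathsf P(S+b>t)\ge1/e-|b|-t\ge0.36-t$. Therefore

$$\mathsf E\big[1-e^{-(S+b)_+}\big]=\int_0^\infty e^{-t}\,\mathsf P(S+b>t)\,dt\ge0.36-1+e^{-0.36}>\frac{\sqrt2}{25}.$$

To conclude, use $1-e^{-st}\ge\min\{1,s\}(1-e^{-t})$ for $t\ge0$, together with $\log a\le a-1$.

(d) Let $z$ minimize $\Phi$ on $X$. By convexity,

$$-\theta\Phi(v)\le(1-\theta)\Phi(z)-\Phi(\theta v+(1-\theta)z).$$

Exponentiate and integrate over $X$. The map $v\mapsto\theta v+(1-\theta)z$ sends $X$ into $X$ and has Jacobian $\theta^n$. ∎

Now fix $\bar W\ge W_0$, and write $\tau=\tau(\bar W)$ and $\bar m=m(\bar W)$. Only gradient steps increase $W$. Before time $\tau$, such a step can occur only when $W<\bar W$. Consequently

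$$W_k\le2\bar W\quad\text{and}\quad m_k\le2\bar m\qquad\text{for }k\le\tau.\tag{8}$$

Define the comparison set $X'=x^*+(W_0/\bar W)(X-x^*)\subseteq X$, and let $\langle\cdot\rangle$ denote the uniform average over $X'$. Then

$$\frac{\mathrm{vol}(X')}{\mathrm{vol}(X)}=\Big(\frac{W_0}{\bar W}\Big)^n,\qquad f(u)-f^*\le\frac{W_0\Delta}{\bar W}=\frac n{\bar W}\quad\text{on }X'.\tag{9}$$

For a given state, let $\zeta_i=g_i-\nabla f(z_i)$, and define

$$M(u)=\sum_iw_i\zeta_i^T(u-z_i),\qquad B(u)=\sum_iw_iD(u,z_i),\qquad G=\sum_iw_i(f(z_i)-f^*),$$

$$V=\Big\langle P+\frac{M^2}{2m}\Big\rangle,\qquad Y=\frac R{\sqrt m}\sum_iw_i\|\zeta_i\| .$$

The quantities $B,G,V,Y$ are nonnegative. They appear only in the analysis.

**Lemma 3 [Error bounds for a state].** *Consider a state with $W\le2\bar W$.*

*(a) $\min_X\Phi\le\langle\Phi\rangle\le V+3m$, and $\log Z(\Phi)\ge-n\log(\bar W/W_0)-V-3m$.*

*(b) If $\min_X\Phi\ge-5m$, then $\langle B\rangle+G\le V+8m$ and $\langle|\ell|\rangle\le V+8m$.*

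*Proof.* Let $u\in X'$. The definitions give the identity below, and the inequality follows from (9), $n\le m$ and $|M|\le m/2+M^2/(2m)$:

$$\ell(u)+B(u)+G=W(f(u)-f^*)+M(u)\le\frac52m+\frac{M(u)^2}{2m}.\tag{10}$$

Since $B,G\ge0$ and $\|u\|\le R$, this gives $\langle\Phi\rangle\le V+3m$. Jensen's inequality and (9) give $Z(\Phi)\ge(W_0/\bar W)^ne^{-\langle\Phi\rangle}$. This proves (a).

If $\min_X\Phi\ge-5m$, then $-\ell(u)\le P(u)+\frac{11}2m$. Combined with (10), this bounds both $B(u)+G$ and $|\ell(u)|$ by $P(u)+M(u)^2/(2m)+8m$. Averaging over $X'$ proves (b). ∎

Our potential is

$$\Psi=\log Z(\Phi)-J(W)+2V+Y,\qquad J(W)=\int_{W_0}^W\frac{m(t)}t\,dt .$$

Let $\mathcal F_k$ be the history of the method up to the start of iteration $k$.

**Lemma 4 [Drift inequality].** *On the event $\{k<\tau\}$,*

$$\mathsf E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-\gamma/10 .$$

*Proof.* We drop the index $k$ and mark updated quantities with a prime.

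*Effect of a discount.* Let $\rho=1-\theta$, so that $\alpha/(2m)\le\rho\le\alpha/m$. By (4), $\theta m\le m'\le m$. It follows that

$$\Phi'\ge\theta\Phi,\qquad V'\le\theta V,\qquad Y'\le\sqrt\theta\,Y\le(1-\rho/2)Y .$$

Moreover, $J(W)-J(W')\le m\log(1/\theta)=\alpha$ and $n\log(1/\theta)\le\alpha$. By Lemma 2(d), a discount changes $\Psi$ by at most

$$2\alpha+\rho\Big(\min_X\Phi-2V-\frac Y2\Big).\tag{11}$$

*Correction step.* Here $\min_X\Phi<-5m$, so (11) is at most $2\alpha-5\alpha/2\le-\gamma/10$. Whether this step occurs is determined by $\mathcal F_k$.

For the other two steps, put

$$r=\frac{WR}{m^{3/2}},\qquad \hat\zeta=\hat g-\nabla f(x),\qquad \omega=100\beta r\|\hat\zeta\| .$$

By (4), $r\nu\le1/(100\beta)$, and hence $\mathsf E[\omega^2\mid\mathcal F_k]\le1$. Let $\hat{\mathsf E}$ denote expectation given $\mathcal F_k$ and $\hat g$; these determine which of the two steps is taken. It suffices to prove, for each of them, that

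$$\hat{\mathsf E}[\Psi'-\Psi]\le-0.3\gamma+0.1\gamma(\omega+\omega^2).\tag{12}$$

*Gradient step.* Let $g=\nabla F(x,\xi)$ and $\eta=\gamma W/m$. Then $\eta\|\hat g\|_H\le\gamma\beta\le1/4$ and $\eta R/\sqrt m=\gamma r$. Since $m'\ge m$, we have $\Phi'(v)\ge\Phi(v)+\eta g^T(v-x)$.

Write $g=\hat g+(g-\hat g)$ and use the Cauchy–Schwarz inequality under $\pi$. Apply Lemma 2(b) to $-2\eta\hat g$ and Lemma 2(a) to $-2\eta(g-\hat g)$. This gives

$$\log\frac{Z(\Phi')}{Z(\Phi)}\le\eta g^T(x-\bar x)+12\gamma^2\beta^2+\gamma^2r^2\|g-\hat g\|^2.$$

We bound the three terms in turn.

- Since $\hat{\mathsf E}g=\hat g-\hat\zeta$, (5) and Lemma 2(a) bound the mean of the first term by $(\gamma\beta+\sqrt2\gamma r\|\hat\zeta\|)/(20\beta)\le0.05\gamma+0.01\gamma\omega$.
- The second term equals $0.12\gamma$.
- The mean of the third term is at most $\gamma^2r^2(\nu^2+\|\hat\zeta\|^2)\le\gamma^2(1+\omega^2)$.

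The penalty does not change. The function $M(u)$ gains the term $\eta(g-\nabla f(x))^T(u-x)$, which has mean zero, and $\|u-x\|\le2R$. Using $m'\ge m$ again,

$$2\hat{\mathsf E}[V'-V]\le4\gamma^2r^2\nu^2\le\gamma^2,\qquad \hat{\mathsf E}[Y'-Y]\le\gamma r\nu\le0.01\gamma .$$

Finally, $J(W')-J(W)\ge m\log(1+\gamma/m)\ge\gamma/2$. Adding these estimates gives

$$\hat{\mathsf E}[\Psi'-\Psi]\le-0.32\gamma+0.01\gamma\omega+\gamma^2(2+\omega^2),$$

which implies (12).

*Cut step.* By Lemma 2(c), adding $p$ lowers $\log Z(\Phi)$ by at least $\frac1{25}\min\{1,\|d\|_H\}$. It also raises $V$ by $\langle p\rangle$. Now apply (11) and Lemma 3(a) to the state that includes $p$. The subsequent discount changes $\Psi$ by at most $2\alpha+\rho(3m-V-\langle p\rangle-Y/2)$. Therefore

$$\Psi'-\Psi\le-\frac1{25}\min\{1,\|d\|_H\}+2\langle p\rangle+5\alpha-\frac{\alpha V}{2m}-\frac{\alpha Y}{4m}.\tag{13}$$

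We first bound the cost $\langle p\rangle$. If $I=0$, the choice of sign gives $p(u)\le|\ell(u)|/a_0$. If $I=i\ge1$, Lemma 1 bounds the mean of $p(u)$ over the fresh sample by $w_iD(u,z_i)/a_i$. The probabilities $a_i/A$ cancel these denominators. By (6) and Lemma 3(b),

$$2\hat{\mathsf E}\langle p\rangle\le\frac{2\langle|\ell|+B\rangle}{A}\le\frac{4(V+8m)}{\beta m}=\frac{\alpha V}{2m}+4\alpha.\tag{14}$$

Next we bound the gain. If $I=0$, then $\|d\|_H=1$. If $I=i\ge1$, then

$$\min\{1,\|d\|_H\}\ge1-\frac{w_i}{a_i}\|y_i-(\hat g-g_i)\|_H .$$

The true gradients cancel in the last vector:

$$y_i-(\hat g-g_i)=\big(\nabla F(x,\xi)-\nabla f(x)\big)-\big(\nabla F(z_i,\xi)-\nabla f(z_i)\big)-\hat\zeta+\zeta_i .$$

Its mean Euclidean norm over $\xi$ is thus at most $2\nu+\|\hat\zeta\|+\|\zeta_i\|$. By Lemma 2(a) and (6),

$$\hat{\mathsf E}\min\{1,\|d\|_H\}\ge1-\frac{\sqrt2\,\big(mr(2\nu+\|\hat\zeta\|)+Y\big)}{\beta m}\ge1-\sqrt2\Big(\gamma(2+\omega)+\frac Y{\beta m}\Big).\tag{15}$$

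Insert (14) and (15) into (13). The terms in $V$ cancel. The terms in $Y$ have a nonpositive sum, because $\sqrt2/(25\beta)\le\alpha/4$. Since $1/25=16\alpha$, we are left with

$$\hat{\mathsf E}[\Psi'-\Psi]\le-7\alpha+0.06\gamma(2+\omega),$$

which implies (12). ∎

**Lemma 5 [Bounds at the stopping time].** *For $\bar W\ge W_0$, let $Q(\bar W)=m(\bar W)+n\log(\bar W/W_0)$. Then*

$$\mathsf E[\tau(\bar W)]\le\frac{110}\gamma Q(\bar W),\qquad \mathsf E[f(\hat x(\bar W))]-f^*\le\frac{27\,Q(\bar W)}{\bar W}.$$

*Proof.* We first bound the initial potential. Let $t=W_0R\|\zeta_1\|$. The size of the initial batch and (4) give

$$\mathsf E\,t^2\le W_0^2R^2\nu^2/m_0\le m_0^2/(100\beta)^2 .$$

Assumption 1(c) gives $\Phi_0\ge-n-t$ on $X$, so $\log Z(\Phi_0)\le n+t$. Also $2V_0\le t^2/m_0$, $Y_0\le t$ and $J(W_0)=0$. Hence $\mathsf E\Psi_0\le2m_0\le2\bar m$.

Set $b=J(2\bar W)+n\log(\bar W/W_0)+6\bar m$. By (8) and Lemma 3(a),

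$$\Psi_k+b\ge V_k\ge0\qquad\text{for }k\le\tau .$$

Integrating (4) gives $J(2\bar W)\le n\log(\bar W/W_0)+3\bar m$. Therefore $\mathsf E\Psi_0+b\le11Q(\bar W)$.

By Lemma 4, the process $\Psi_{k\wedge\tau}+b+\frac\gamma{10}(k\wedge\tau)$ is a nonnegative supermartingale. Monotone convergence shows that $\tau$ has finite mean, and Fatou's lemma then gives

$$\frac\gamma{10}\mathsf E\tau+\mathsf E V_\tau\le11Q(\bar W).$$

At time $\tau$ we have $W\ge\bar W$ and $\min_X\Phi\ge-5m$. Convexity, Lemma 3(b) and (8) yield

$$f(\hat x(\bar W))-f^*\le\frac{G_\tau}{W_\tau}\le\frac{V_\tau+16\bar m}{\bar W}.$$

Taking expectations completes the proof. ∎

**Theorem 1 [Almost sure convergence].** *Under Assumptions 1 and 2, a single run of RSL almost surely produces all the outputs $\hat x(2^jW_0)$, $j\ge0$, and $f(\hat x(2^jW_0))\to f^*$.*

*Proof.* By Lemma 5, every stopping time is almost surely finite. The nonnegative errors have means of order $2^{-j/3}$ as $j\to\infty$. Their sum therefore has finite mean and is almost surely finite. ∎

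**Theorem 2 [Convergence in mean and complexity].** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le\Delta/2$, and put*

$$T=\frac{\nu^2R^2}{\epsilon^2}+n\log\frac\Delta\epsilon .$$

*There are absolute constants $C,C_1$ such that RSL, stopped at the level $\bar W=CT/\epsilon$, satisfies $\mathsf E[f(\hat x(\bar W))]-f^*\le\epsilon$ and uses at most $C_1T$ gradient evaluations in expectation.*

*Proof.* Note that $n\le T/\log2\le2T$. For $C\ge1$ we have $\bar W/W_0=C(T/n)(\Delta/\epsilon)\ge1$, and

$$n\log\frac{\bar W}{W_0}=n\log C+n\log\frac Tn+n\log\frac\Delta\epsilon\le2T\log C+2T .$$

Since $\nu R/\epsilon\le\sqrt T$, we also have $m(\bar W)\le2T+(100\beta C)^{2/3}T$. Thus

$$Q(\bar W)\le\big(4+2\log C+(100\beta C)^{2/3}\big)T\le CT/27$$

for a sufficiently large absolute constant $C$. Lemma 5 now bounds the expected error by $\epsilon$. The number of evaluations is at most $\lceil m_0\rceil+3\tau$, whose mean is at most $(2+330/\gamma)Q(\bar W)$. ∎

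Taking $\Delta=2LR^2$ gives (3). The number of evaluations in Theorem 2 is random. The next result covers a budget fixed in advance.

**Theorem 3 [Rate of convergence with a fixed budget].** *Let Assumptions 1 and 2 hold.*

*(a) For $0<\epsilon\le\Delta/2$ and $T$ as in Theorem 2, a truncated run of RSL never uses more than $CT$ gradient evaluations and has error at most $\epsilon$ with probability at least $9/10$.*

*(b) For every $k\ge n$, a restarted version of RSL never uses more than $k$ gradient evaluations and returns $\tilde x_k$ with*

$$\mathsf E[f(\tilde x_k)]-f^*\le C\Big(\frac{\nu R}{\sqrt k}+\Delta\,e^{-c\sqrt{k/n}}\Big).$$

*Proof.* (a) Apply Theorem 2 with accuracy $\epsilon/20$, and abort at twenty times its bound on the expected cost. By Markov's inequality, each of the two ways to fail has probability at most $1/20$.

(b) For $b>0$, define

$$\epsilon(b)=\nu R\sqrt{2C_1/b}+\Delta e^{-b/(2C_1n)} .$$

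Let $\mathcal A(b)$ run RSL with accuracy $\epsilon(b)$ if $\epsilon(b)\le\Delta/2$, and return $0$ otherwise. By Theorem 2, its expected cost is at most $b$ and its expected error is at most $2\epsilon(b)$.

Put $q=\lceil\sqrt{k/n}\rceil$ and $b_i=\frac k8(i^{-2}+q^{-1})$ for $1\le i\le q$. Run $\mathcal A(b_1),\dots,\mathcal A(b_q)$ independently, aborting the $i$th run before it exceeds $2b_i$ evaluations. Return the output of the first run that finishes, or $0$ if none does. The total cost is at most $\sum_i2b_i\le k$.

Each run is aborted with probability at most $1/2$. The expected error is therefore at most

$$\sum_{i=1}^q2^{2-i}\epsilon(b_i)+2^{-q}\Delta .$$

The claim follows from $b_i\ge k/(8i^2)$ and $b_i/n\ge k/(8qn)\ge\sqrt{k/n}/16$. ∎

**Remark 1 [Computational cost].** Apart from gradient evaluations, an iteration minimizes the explicit convex function $\Phi$ and estimates two moments of $\pi$. Condition (5) asks only for constant relative accuracy, which is the usual setting for log-concave sampling [15], [19]. We have not analyzed the arithmetic cost or the failure probability of such an implementation. These operations are far more expensive than a BFGS update, and our constants are very large.

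## IV. Lower bounds

We now show that (3) cannot be improved over a wide range of parameters. Let $\mathcal P(n,L,R,\nu)$ be the class of problems on $\mathbb R^n$ with the following properties: the samples are convex, the gradient variance is at most $\nu^2$, and $f$ is $L$-smooth with a minimizer of norm at most $R$.

Consider randomized methods that return an $\epsilon$-optimal point with probability at least $2/3$ on every problem in this class. They may evaluate each sample at any number of points. Let $\mathcal C$ be one plus the infimum of their worst-case expected numbers of gradient evaluations.

**Theorem 4 [Optimality].** *Let $0<\epsilon\le LR^2/4$, $N=\nu^2R^2/\epsilon^2$ and $K=R\sqrt{L/\epsilon}$. Then*

$$c\big(N+n\log(1+K/n)\big)\le\mathcal C\le C\,(N+n\log K).$$

*In particular, $\mathcal C$ is of exact order $N+n\log K$ whenever $K\ge n^2$ or $N\ge n\log n$.*

*Proof.* The upper bound is Theorem 3(a) with $\Delta=2LR^2$, since $K\ge2$. For the lower bound, it suffices to treat the two terms separately.

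The class contains all noiseless problems. For these, Obozov and Gasnikov [9, Theorem 2.4] prove that one plus the worst-case expected number of queries is $\Omega(1+n\log(1+K/n))$. Their result applies to every randomized method with success probability at least $2/3$, even if it also receives function values.

For the noise term we use the classical two-point argument [14]. Assume $\nu>0$, put $\lambda=4\epsilon/R^2\le L$, and take

$$F(x,\xi)=\frac\lambda2\|x\|^2-\xi x_1,\qquad \xi\sim\mathcal N(\pm\lambda R,\nu^2).$$

Both problems belong to the class, with minimizers $(\pm R,0,\dots,0)$. A point whose first coordinate is zero or has the wrong sign has error at least $2\epsilon$. A successful method therefore gives a sequential test between the two distributions, with both error probabilities at most $1/3$.

By Wald's bound [20], the expected sample size of such a test, multiplied by the Kullback–Leibler divergence, is at least $\frac13\log2$. Here the divergence is $2\lambda^2R^2/\nu^2=32/N$. Each gradient evaluation involves at most one new sample, so $\mathcal C\ge N/140$.

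For the last claim, note that $n\log K\le n\log(1+K/n)+n\log n$ always holds, and that $\log K\le2\log(1+K/n)$ when $K\ge n^2$. ∎

The two sides of Theorem 4 differ, apart from constant factors, by at most an additive term $n\log n$. For $K\le n$, the lower bound is of order $N+K$ and is attained by Lan's method [2]. A gap therefore remains only when $n<K<n^2$ and $N<n\log n$, and it is at most a factor $O(\log n)$.

## V. Concluding remarks

For convex samples with bounded gradient variance, two gradient evaluations per sample are enough to make the costs of noise and dimension add. The noise term is that of stochastic approximation, and the remaining term is that of the center-of-gravity method with exact gradients. Neither strong convexity nor smoothness is needed.

The method requires upper bounds on $\nu$, $R$ and $\Delta$, and it returns a weighted average rather than a last iterate. We report no numerical experiments. It remains to be seen whether a low-rank matrix update, at the cost of a BFGS iteration, can achieve the same number of gradient evaluations.
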